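# Near-optimal entropy accumulation for approximation chains

Claude

*Autonomous unpublished manuscript*

## Abstract

The approximate entropy accumulation theorem of Marwah and Dupuis applies to $n$ sequential channels, with secret outputs $A_k$ and side information $B_k$, that are $\epsilon$-close in diamond norm to channels satisfying Markov conditions. It loses $O(\epsilon^{1/24})$ bits of smooth min-entropy per round. Under weaker hypotheses, we reduce the loss to $\epsilon\log\frac1\epsilon+2\epsilon\log(|A||B|)+O(\epsilon)$, with an $O(\sqrt n)$ correction to the total. For fixed dimensions, this loss is optimal up to an additive $O(\epsilon)$.

We also prove a version for arbitrary finite-dimensional states, with no sequential process and no Markov condition. It assumes that the partial states are on average $\epsilon$-close in trace distance to outputs of given channels, and that the conditional mutual informations which measure the failure of the Markov conditions average at most $\mu$. At a fixed smoothing parameter $\delta$, the asymptotic loss per round is at most $f(\epsilon/\delta^2)+\mu/\delta^2$, where $f$ is the sharp modulus of continuity of the conditional entropy. Each term is exactly optimal when the other vanishes, up to the largest possible loss $2\log|A|$. Both theorems extend to protocols with testing.

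## 1 Introduction

Many security proofs in quantum cryptography reduce to a lower bound on the smooth min-entropy $H^\delta_{\min}(A_1^n|B_1^nE)_\rho$. Here $A_k$ is the secret produced in round $k$, $B_k$ is the information released in that round, and $E$ belongs to the adversary. The entropy accumulation theorem (EAT) [DFR20] gives such a bound when $\rho$ is generated by channels $\mathcal M_k:R_{k-1}\to A_kB_kR_k$ and satisfies the Markov conditions $A_1^{k-1}\leftrightarrow B_1^{k-1}E\leftrightarrow B_k$. An imperfect device meets these requirements only approximately, and we would like to know how much entropy this costs.

Marwah and Dupuis [MD23] formulated the question using *approximation chains*, which are sequences of states $\sigma^{(k)}\approx\rho_{A_1^kB_1^kE}$. Suppose that $\sigma^{(k)}$ is an output of an ideal channel $\mathcal M'_k$, and let

$$
h_k:=\inf_\omega H(A_k|B_k\tilde R)_{\mathcal M'_k(\omega)}. \tag{1}
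$$

The infimum is over all inputs, with a reference register $\tilde R$. For the von Neumann entropy the question is easy. Let $\epsilon$ be the average trace distance between $\sigma^{(k)}$ and $\rho_{A_1^kB_1^kE}$, and let $\mu$ be the average of $I(A_1^{k-1}:B_k|B_1^{k-1}E)_\rho$. Then

$$
\begin{aligned}
H(A_1^n|B_1^nE)_\rho&=\sum_{k=1}^n\Big(H(A_k|A_1^{k-1}B_1^kE)_\rho-I(A_1^{k-1}:B_k|B_1^{k-1}E)_\rho\Big)\\
&\ge\sum_{k=1}^nh_k-nf(\epsilon)-n\mu,
\end{aligned}\tag{2}
$$

where $f(\epsilon)=O(\epsilon\log\frac{|A|}\epsilon)$ is the modulus of continuity of the conditional entropy [AF04, Win16], recently determined exactly in [BCKLZ26].

The bounds known for the smooth min-entropy are much weaker. The approximate EAT [MD23, Theorem 5.1] assumes that $\mathcal M_k$ and $\mathcal M'_k$ are $\epsilon$-close in diamond norm, including their memory outputs. It also assumes that $\mathcal M'_k$ satisfies the Markov condition after each of the $2^{k-1}$ sequences of real and ideal channels. Its loss per round is $O(\epsilon^{1/24})$, and the classical version in the same paper loses $O(\sqrt\epsilon)$. The authors raise the problems of improving this dependence and of removing the memory from the hypotheses.

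Theorem 5.1 solves both problems. We compare the channels only on $A_kB_k$, and impose the Markov condition on $\mathcal M'_k$ only after the real channels. For each $\delta\in(0,1)$ we obtain

$$
H^\delta_{\min}(A_1^n|B_1^nE)_\rho\ge\sum_{k=1}^nh_k-n\,\ell(\epsilon)-O\Big(\sqrt{n\log(2/\delta^2)}\Big),
$$

where the dimensions are treated as constants in the last term, and

$$
\ell(\epsilon):=2\epsilon\log(|A||B|)+(1+\epsilon)\log(1+\epsilon)-\epsilon\log\epsilon. \tag{3}
$$

For fixed dimensions this loss is optimal up to $O(\epsilon)$, even under the original hypotheses (Appendix B).

A diamond-norm hypothesis controls a round on every input. The argument in Eq. 2 needs much less, namely averages in the single state $\rho$. The closest one-shot result is the unstructured approximate EAT [MD24, Theorem 4.1], which was used to prove the security of parallel device-independent key distribution [MD25]. It requires every approximation error to be at most $\epsilon$, and $\mathcal M'_k$ to sample $B_k$ independently of the past. It has smoothing parameter $\tilde O(\epsilon^{1/6})$ and loses $\tilde O(\epsilon^{1/12})$ per round.

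In Theorem 4.1 we show that the assumptions of Eq. 2 suffice. For fixed dimensions and any fixed $\delta\in(0,1)$,

$$
H^\delta_{\min}(A_1^n|B_1^nE)_\rho\ge\sum_{k=1}^nh_k-nf\Big(\frac\epsilon{\delta^2}\Big)-\frac{n\mu}{\delta^2}-O(\sqrt n). \tag{4}
$$

Thus the smooth min-entropy obeys the von Neumann bound with both errors divided by $\delta^2$. In the setting of [MD24], at smoothing $\epsilon^{1/6}$, the loss becomes $\tilde O(\epsilon^{2/3})$. Appendix A shows that the rate in Eq. 4 is exactly optimal when $\mu=0$, and also when $\epsilon=0$ and $\mu/\delta^2\le2\log|A|$.

To our knowledge, the bounds of [MD23, MD24] were the best available in these two settings. Arqand, Metger and Tan [AMT24] treat imperfections differently. They consider sequential channels and subtract a Rényi mutual information maximised over channel inputs, whereas $\mu$ is evaluated on $\rho$ alone. Chain rules under exact structural conditions are surveyed in [WBF26].

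The proofs in [MD23, MD24] compare $\rho$ with an auxiliary $n$-round state through an entropic triangle inequality. We instead account for the error in the round where it occurs. For Theorem 5.1, we apply the Alicki–Fannes–Winter mixing argument to one step of the Rényi chain rule. For Theorem 4.1, we introduce a potential that measures the expected shortfall of the entropy below a target. Its increase in a round is controlled by von Neumann entropies.

## 2 Background and notation

All registers are finite dimensional, $\log$ has base 2, and identity operators and channels are often omitted. Throughout, $|A_k|=|A|\ge2$ and $|B_k|=|B|$.

The smooth min-entropy $H^\delta_{\min}(A|B)_\rho$ of a state is the largest $r$ such that $\tilde\rho_{AB}\le2^{-r}\mathbb 1_A\otimes\omega_B$ for some state $\omega_B$ and some subnormalised $\tilde\rho$ with $\|\sqrt\rho\sqrt{\tilde\rho}\|_1^2\ge1-\delta^2$. By compactness, it is upper semicontinuous in $\rho$. For $\alpha>1$ and $X_{AB}\ge0$, let

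$$
Q_\alpha(X):=\inf_{\omega_B}\operatorname{tr}\Big(\omega_B^{\frac{1-\alpha}{2\alpha}}X\,\omega_B^{\frac{1-\alpha}{2\alpha}}\Big)^\alpha,
$$

with the infimum over full-rank states. For a state, $\tilde H^\uparrow_\alpha(A|B)_\rho=\frac1{1-\alpha}\log Q_\alpha(\rho)$. Taking $\omega_B=\rho_B$ instead defines $\tilde H^\downarrow_\alpha(A|B)_\rho$. Both lie in $[-\log|A|,\log|A|]$.

By [DFR20, Lemmas B.9 and B.10], for $1<\alpha<1+1/\log(1+2|A|)$,

$$
\tilde H^\uparrow_\alpha(A|B)\ge\tilde H^\downarrow_\alpha(A|B)\ge H(A|B)-(\alpha-1)\log^2(1+2|A|), \tag{5}
$$

$$
H^\delta_{\min}(A|B)\ge\tilde H^\uparrow_\alpha(A|B)-\frac{\log(2/\delta^2)}{\alpha-1}. \tag{6}
$$

Set $f_1:=0$, and for $K\ge2$ define the concave, nondecreasing function

$$
f_K(x):=\begin{cases}-x\log x-(1-x)\log(1-x)+x\log(K-1),&0\le x\le1-1/K,\\ \log K,&x\ge1-1/K.\end{cases}
$$

By [BCKLZ26, Theorem 1.1 and Proposition 2.1], states with $\frac12\|\nu-\nu'\|_1\le x$ satisfy

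$$
H(A|B)_{\nu'}-H(A|B)_\nu\le f_K(x) \tag{7}
$$

with $K=|A|^2$. If $\nu$ is classical on $A$, one can take $K=|A|$.

Finally, Hoeffding's lemma states that a random variable $Z$ with values in an interval of length $w$ satisfies, for $s>0$,

$$
\tfrac1s\log\mathbb E\,2^{sZ}\le\mathbb EZ+\tfrac{\ln2}8sw^2. \tag{8}
$$

## 3 A potential for the smooth min-entropy

Let $\rho_{AB}$ be a full-rank state, let $S$ be a Hermitian operator commuting with it, and let $0<s<1$. We define

$$
\Phi_s(A|B;S)_\rho:=\frac1s\operatorname{tr}\Big[\rho_{AB}\log\big(\rho_B^s+2^{sS}\rho_{AB}^s\big)\Big]+H(B)_\rho.
$$

For a classical state, this equals $\mathbb E\,\frac1s\log(1+2^{s(S-Z)})$ with $Z=-\log\rho(a|b)$. It is a softened version of $\mathbb E\max\{S-Z,0\}$, the expected shortfall of the surprisal below the target $S$.

### 3.1 From the potential to the smooth min-entropy

Our first lemma plays the role of Markov's inequality, as the substate theorem does in [MD23, MD24]. Treating each eigenvector of $\rho$ separately against the reference operator is an idea from second-order hypothesis testing [TH13, Li14]. The projector $\Pi$ is included for use in testing.

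**Lemma 3.1.** *Let $\rho,S,s$ be as above. Let $\Pi\ne0$ be a projector commuting with $\rho$ and $S$, such that $\Pi S\ge C\Pi$ for a real number $C$. For $\delta\in(0,1)$, put $p_\Omega=\operatorname{tr}\Pi\rho$, $\rho_{|\Omega}=\Pi\rho/p_\Omega$ and $\lambda=\delta^2p_\Omega$. Then*

$$
H^\delta_{\min}(A|B)_{\rho_{|\Omega}}\ge C-\frac{\Phi_s(A|B;S)_\rho}\lambda-\frac1s\log\frac1\lambda-\log\frac1{p_\Omega(1-\delta^2)}.
$$

*Proof.* Write $\tau=\mathbb 1_A\otimes\rho_B$, and write $\rho=\sum_ip_i|v_i\rangle\langle v_i|$ in a common eigenbasis of $\rho$, $S$ and $\Pi$. Let $\Omega$ index the basis vectors in the range of $\Pi$. For $\theta>0$, define

$$
q_i:=\langle v_i|\theta p_i(\tau+\theta p_i)^{-1}|v_i\rangle\quad(i\in\Omega),\qquad q_i:=0\quad(i\notin\Omega).
$$

The sum $\sum_ip_iq_i$ increases continuously from $0$ to $p_\Omega$ with $\theta$. Fix $\theta$ so that it equals $\lambda$.

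We first bound $\theta$ from below. With $P=\tau^s+2^{sS}\rho^s$, we have

$$
s\Phi_s=\sum_ip_i\langle v_i|\log P-\log\tau^s|v_i\rangle.
$$

Each term is nonnegative by operator monotonicity of the logarithm. Fix $i\in\Omega$, and set

$$
a=2^{sC}p_i^s,\qquad b=(\theta p_i)^s,\qquad g(u)=\langle v_i|(\tau^s+u)^{-1}|v_i\rangle.
$$

For $x,y>0$ and $u\ge0$, the inequality $(x/y)^s\le1+x/y$ gives $\frac1{x^s+u}\ge\frac y{x+y}\cdot\frac1{y^s+u}$. Taking $y=\theta p_i$ shows that $g(u)\ge q_i/(b+u)$.

We also have $P\ge\tau^s+a|v_i\rangle\langle v_i|$. The resolvent representation of the logarithm and the Sherman–Morrison formula therefore give

$$
\begin{aligned}
\langle v_i|\ln P-\ln\tau^s|v_i\rangle&\ge\int_0^\infty\frac{a\,g(u)^2}{1+a\,g(u)}\,du\\
&\ge\int_0^\infty\frac{aq_i^2\,du}{(b+u)(b+u+aq_i)}=q_i\ln\Big(1+\frac abq_i\Big).
\end{aligned}
$$

The second step uses that $ag^2/(1+ag)$ increases with $g$. The ratio $\kappa:=a/b=(2^C/\theta)^s$ does not depend on $i$. By convexity of $q\log q$,

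$$
s\Phi_s\ge\sum_ip_iq_i\log(\kappa q_i)\ge\lambda\log(\kappa\lambda),
$$

which rearranges to

$$
\log\theta\ge C-\frac{\Phi_s}\lambda-\frac1s\log\frac1\lambda. \tag{9}
$$

We now construct the smoothed state. Let

$$
Y:=\sum_{i\in\Omega}\sqrt{p_i}\,\tau(\tau+\theta p_i)^{-1}|v_i\rangle\langle v_i|,\qquad m:=p_\Omega-\lambda=p_\Omega(1-\delta^2).
$$

Then $\operatorname{tr}(Y^\dagger\Pi\rho^{1/2})=\sum_{i\in\Omega}p_i(1-q_i)=m$. Since $0\le\tau(\tau+\theta p_i)^{-1}\le\mathbb 1$, we also have $\operatorname{tr}YY^\dagger\le m$. Hence $\tilde\rho:=YY^\dagger/m$ is subnormalised, and Uhlmann's theorem gives

$$
\big\|\sqrt{\rho_{|\Omega}}\sqrt{\tilde\rho}\big\|_1^2\ge\frac{m^2}{m\,p_\Omega}=1-\delta^2.
$$

Moreover,

$$
\tau^{-1/2}Y=\int_0^\infty\big(\tau^{1/2}e^{-u\tau}\big)\big(\Pi\rho^{1/2}e^{-u\theta\rho}\big)\,du.
$$

The squares of the two factors integrate to $\mathbb 1/2$ and $\Pi/(2\theta)$. By the Cauchy–Schwarz inequality, $\|\tau^{-1/2}Y\|_\infty^2\le1/(4\theta)$, so $\tilde\rho\le\tau/(4\theta m)$. The smooth min-entropy is therefore at least $\log(\theta m)$, and Eq. 9 completes the proof. ∎

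### 3.2 The increase of the potential in one round

We need a trace inequality. Its proof uses complex interpolation in the manner of [Bei13, DW16].

**Lemma 3.2.** *Let $\rho_{XY}$ and $\nu_{XY}$ be states, with $\rho$ of full rank. If $L\ge\max\{2,\log(1+2|X|)\}$ and $0<s\le1/(2L)$, then*

$$
\frac1s\log\operatorname{tr}\big[\nu\,\rho_Y^{-s/2}\rho_{XY}^s\rho_Y^{-s/2}\big]\le-H(X|Y)_\nu+\frac43sL^2.
$$

*Proof.* For a full-rank state $\omega_Y$, consider $G(z)=\rho_{XY}^{z/2}\rho_Y^{-z/2}\omega_Y^{z/2}$. This function is analytic and bounded on the strip $0\le\operatorname{Re}z\le1$. It is unitary when $\operatorname{Re}z=0$. When $\operatorname{Re}z=1$, tracing out $X$ gives $\|G(z)\|_2^2=\operatorname{tr}\omega_Y=1$. Interpolation of Schatten norms [Bei13] then yields $\|G(s)\|_{2/s}\le1$.

Let $\alpha=1/(1-s)$. By Hölder's inequality, the trace in the statement satisfies

$$
\operatorname{tr}\big[\omega_Y^{-s/2}\nu\,\omega_Y^{-s/2}\,G(s)^\dagger G(s)\big]\le\big\|\omega_Y^{-s/2}\nu\,\omega_Y^{-s/2}\big\|_\alpha.
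$$

Since $s=(\alpha-1)/\alpha$, the infimum of the right-hand side over $\omega_Y$ is $2^{-s\tilde H^\uparrow_\alpha(X|Y)_\nu}$. Finally, $s\le1/4$ implies $\alpha-1\le\frac43s<1/L$, so Eq. 5 applies. ∎

The next lemma is the main step. In it, $AB$ are the registers from earlier rounds and $A'B'$ are the new ones.

**Lemma 3.3.** *Let $\rho=\rho_{AA'BB'}$ be a full-rank state with $|A'|\ge2$. Let $S_{AB}$ and $W_{A'B'}$ be Hermitian operators commuting with $\rho$. Suppose that*

$$
0\le c\le2\log|A'|,\qquad L\ge\max\{\log(1+2|A'||B'|),\|W\|_\infty\},\qquad0<s\le\frac1{2L}.
$$

*Then there is a completely positive, trace non-increasing map $\mathcal K$, acting only on $AB$, with $\mathcal K(\rho)=p\nu$ for a state $\nu$ and $p>0$, such that*

$$
\begin{aligned}
&\Phi_s(AA'|BB';S+W-c)_\rho-\Phi_s(A|B;S)_\rho\\
&\qquad\le I(A:B'|B)_\rho+p\big(\operatorname{tr}W\nu-c-H(A'|ABB')_\nu\big)+6sL^2.
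\end{aligned}
$$

*Proof.* Taking a partial trace shows that $S$ commutes with $\rho_{AB}$. Define

$$
P_0=\mathbb 1_A\otimes\rho_B^s,\qquad P_1=2^{sS}\rho_{AB}^s,\qquad P=P_0+P_1,\qquad P'=\rho_{BB'}^s+2^{s(S+W-c)}\rho^s.
$$

The difference of the potentials is

$$
\Delta=\tfrac1s\operatorname{tr}\rho(\log P'-\log P)+H(B'|B)_\rho.
$$

The derivative of $\ln$ at $P$ is the map

$$
\mathcal D(X)=\int_0^\infty(P+u)^{-1}X(P+u)^{-1}\,du.
$$

It is completely positive and self-adjoint, acts only on $AB$, and satisfies $\mathcal D(P)=\mathbb 1$. Operator concavity gives $\ln(P'/z)-\ln P\le\mathcal D(P')/z-\mathbb 1$ for all $z>0$. Choosing $z=\operatorname{tr}[\mathcal D(\rho)P']$, we get

$$
\Delta\le\tfrac1s\log z+H(B'|B)_\rho. \tag{10}
$$

For $i=0,1$, let $\mathcal K_i(X)=P_i^{1/2}\mathcal D(X)P_i^{1/2}$. Since $\mathcal D(P)=\mathbb 1$, the map $\mathcal K_0+\mathcal K_1$ preserves the trace, so these maps form an instrument on $AB$. (The associated measurement $\{\mathcal D(P_i)\}$ is of the type used for decoding in [BT23].) Write $\mathcal K_i(\rho)=p_i\nu_i$, where $\nu_i$ is a state and $p_i>0$. Put

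$$
T_0=\rho_B^{-s/2}\rho_{BB'}^s\rho_B^{-s/2},\qquad T_1=\rho_{AB}^{-s/2}\rho^s\rho_{AB}^{-s/2}.
$$

The commutation assumptions give $P'=P_0^{1/2}T_0P_0^{1/2}+P_1^{1/2}2^{s(W-c)}T_1P_1^{1/2}$. Hence

$$
z=p_0\operatorname{tr}[\nu_0T_0]+p_1\operatorname{tr}[\nu_12^{s(W-c)}T_1]. \tag{11}
$$

We bound these two traces in terms of

$$
x_0:=-H(B'|B)_{\nu_0},\qquad x_1:=\operatorname{tr}W\nu_1-c-H(A'B'|AB)_{\nu_1}.
$$

As $L\ge\log5>2$, Lemma 3.2 gives $\frac1s\log\operatorname{tr}[\nu_0T_0]\le x_0+\frac43sL^2$.

For the second trace, note that $W$ commutes with $\nu_1$, because $\mathcal K_1$ acts only on $AB$. The state $\nu_W:=2^{sW}\nu_1/\operatorname{tr}[2^{sW}\nu_1]$ therefore satisfies $\nu_W\ge2^{-2sL}\nu_1$. The entropy $H(A'B'|AB)$ is concave and takes values in $[-L,L]$, so

$$
H(A'B'|AB)_{\nu_1}-H(A'B'|AB)_{\nu_W}\le2L(1-2^{-2sL})\le4\ln2\cdot sL^2.
$$

Applying Lemma 3.2 to $\nu_W$, and Eq. 8 to $\operatorname{tr}[2^{sW}\nu_1]$, we obtain

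$$
\tfrac1s\log\operatorname{tr}[\nu_12^{s(W-c)}T_1]\le x_1+\big(\tfrac43+\tfrac92\ln2\big)sL^2.
$$

We insert both bounds into Eq. 11 and apply Eq. 8 once more, using $|x_0-x_1|\le L+3\log|A'|+2\log|B'|\le4L$. Since $\frac43+\frac{13}2\ln2<6$, this gives

$$
\tfrac1s\log z\le p_0x_0+p_1x_1+6sL^2. \tag{12}
$$

Strong subadditivity for $\nu_0$ and the chain rule for $\nu_1$ imply

$$
p_0x_0+p_1x_1\le p_1\big(\operatorname{tr}W\nu_1-c-H(A'|ABB')_{\nu_1}\big)-\sum_{i=0}^1p_iH(B'|AB)_{\nu_i}.
$$

The last sum is the conditional entropy of $B'$ after the instrument has been applied to $AB$ and its outcome recorded. By data processing, it is at least $H(B'|AB)_\rho$. Combining this with Eqs. 10 and 12 proves the lemma with $\mathcal K=\mathcal K_1$, since $H(B'|B)_\rho-H(B'|AB)_\rho=I(A:B'|B)_\rho$. ∎

## 4 Entropy accumulation for approximation chains

In this section we make no assumption about how $\rho$ was produced.

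**Theorem 4.1.** *Let $\rho_{A_1^nB_1^nE}$ be a state. For each $k$, let $\mathcal M'_k:R_{k-1}\to A_kB_k$ be a channel, and let $\sigma^{(k)}=\mathcal M'_k(\omega^{(k)})$ for some state $\omega^{(k)}$ on $A_1^{k-1}B_1^{k-1}ER_{k-1}$. Suppose that*

$$
\frac1n\sum_{k=1}^n\frac12\big\|\rho_{A_1^kB_1^kE}-\sigma^{(k)}\big\|_1\le\epsilon,\qquad\frac1n\sum_{k=1}^nI(A_1^{k-1}:B_k|B_1^{k-1}E)_\rho\le\mu. \tag{13}
$$

*Let $h_k$ be as in Eq. 1, $L=\log(1+2|A||B|)$ and $K=|A|^2$. Then for every $\delta\in(0,1)$,*

$$
H^\delta_{\min}(A_1^n|B_1^nE)_\rho\ge\sum_{k=1}^nh_k-nf_K\Big(\frac\epsilon{\delta^2}\Big)-\frac{n\mu}{\delta^2}-\frac{9L}\delta\sqrt{n\ln\frac e{\delta^2}}-\log\frac1{1-\delta^2}.
$$

*If $\rho$ is classical on $A_1^n$, one can take $K=|A|$.*

Suppose that each $\sigma^{(k)}$ satisfies $A_1^{k-1}\leftrightarrow B_1^{k-1}E\leftrightarrow B_k$. The conditional mutual information is a difference of two conditional entropies of $B_k$. By Eq. 7 and concavity, the second condition in Eq. 13 then follows from the first, with $\mu=2f_{|B|^2}(\epsilon)$. The asymptotic loss per round is at most

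$$
\frac{f_{|A|^2}(\epsilon)+2f_{|B|^2}(\epsilon)}{\delta^2}=O\Big(\frac\epsilon{\delta^2}\log\frac{|A||B|}\epsilon\Big).
$$

This covers independently sampled $B_k$, and gives the comparison with [MD24] stated in the introduction. The approximately independent registers of [MD23, Section 4] are the special case in which $B_k$ is trivial and $\mathcal M'_k$ prepares $\rho_{A_k}$.

### 4.1 Testing

We prove Theorem 4.1 in a more general form, which allows conditioning on a test.

**Theorem 4.2.** *Let $\rho,\mathcal M'_k,\sigma^{(k)},\epsilon,\mu,K$ be as in Theorem 4.1. Let $W_k$ be Hermitian operators on $A_kB_k$, let $\Pi$ be a projector, and let $h\in\mathbb R$. Assume that:*

1. *the operators $\rho,\Pi,W_1,\dots,W_n$ commute;*
2. *$H(A_k|B_k\tilde R)_\nu\ge\operatorname{tr}W_k\nu$ for every output $\nu=\mathcal M'_k(\omega_{R_{k-1}\tilde R})$;*
3. *$\Pi\sum_kW_k\ge nh\,\Pi$, and $p_\Omega:=\operatorname{tr}\Pi\rho>0$.*

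*Suppose that each $W_k$ has its spectrum in an interval of length $w$, and let $L=\max\{\log(1+2|A||B|),\max_k\|W_k\|_\infty\}$. For $\delta\in(0,1)$, $\lambda=\delta^2p_\Omega$ and $\rho_{|\Omega}=\Pi\rho/p_\Omega$,*

$$
H^\delta_{\min}(A_1^n|B_1^nE)_{\rho_{|\Omega}}\ge nh-nf_K\Big(\frac\epsilon\lambda\Big)-\frac{n(\mu+w\epsilon)}\lambda-9L\sqrt{\frac n\lambda\ln\frac e\lambda}-\log\frac1{p_\Omega(1-\delta^2)}.
$$

This includes the usual form of testing [DFR20]. There, a symbol $X_k$ is computed from projective measurements on $A_k$ and on $B_k$ that leave $\rho$ unchanged. An affine *min-tradeoff function* $\varphi$ satisfies $\varphi(\nu_{X_k})\le H(A_k|B_k\tilde R)_\nu$ on all outputs of $\mathcal M'_k$. The event $\Omega$ contains only strings with $\varphi(\operatorname{freq}(x_1^n))\ge h$. To apply the theorem, let $\Pi$ project onto $\Omega$, and let $W_k$ take the value $\varphi(\mathbf 1_x)$ when $X_k=x$, where $\mathbf 1_x$ is the point mass at $x$.

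### 4.2 Proof of Theorems 4.1 and 4.2

Theorem 4.1 is the case $W_k=h_k\mathbb 1$, $\Pi=\mathbb 1$, $nh=\sum_kh_k$ and $w=0$ of Theorem 4.2. We prove the latter.

We may assume that $\epsilon>0$ and that $\rho$ has full rank. Indeed, mixing $\rho$ with the maximally mixed state preserves the commutation and classicality assumptions, and changes $p_\Omega$ and the sums in Eq. 13 continuously. The general case then follows by upper semicontinuity.

Choose a supporting line of $f_K$ at $\epsilon/\lambda$, so that

$$
f_K(x)\le c+bx\quad\text{for all }x\ge0,\qquad c+b\epsilon/\lambda=f_K(\epsilon/\lambda).
$$

Here $b\ge0$ and $0\le c\le2\log|A|$. For $0<s\le1/(2L)$, define

$$
S_k=\frac1s\log\lambda+\sum_{j=1}^k(W_j-c),\qquad\Phi^{(k)}=\Phi_s(A_1^k|B_1^kE;S_k)_\rho.
$$

Initially, $\Phi^{(0)}=\frac1s\log(1+\lambda)\le\frac\lambda s\log e$.

Fix a round $k$, and let $\epsilon_k$ and $\mu_k$ be its terms in the two sums of Eq. 13. Apply Lemma 3.3 to $\rho_{A_1^kB_1^kE}$. This gives a map $\mathcal K$ on $A_1^{k-1}B_1^{k-1}E$, a weight $p$ and a state $\nu$. Write $\mathcal K(\sigma^{(k)})=p'\nu'$ with $\nu'$ a state, taking $\nu'=\sigma^{(k)}$ if $p'=0$. Since $\mathcal K$ and $\mathcal M'_k$ act on different registers, $\nu'$ is an output of $\mathcal M'_k$.

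We claim that $\frac12\|\nu-\nu'\|_1\le\epsilon_k/p$. For $0\le M\le\mathbb 1$ we have $0\le\mathcal K^\dagger(M)\le\mathbb 1$, and hence

$$
|\operatorname{tr}M(p\nu-p'\nu')|\le\epsilon_k.
$$

If $p\ge p'$, this implies $p\operatorname{tr}M(\nu-\nu')\le\epsilon_k$. If $p\le p'$, it implies $p\operatorname{tr}M(\nu'-\nu)\le\epsilon_k$. Maximising over $M$ proves the claim in either case.

If $\rho$ is classical on $A_k$, then so is $\nu$. Thus condition 2 for $\nu'$, together with Eq. 7, gives

$$
\operatorname{tr}W_k\nu-H(A_k|A_1^{k-1}B_1^kE)_\nu\le\frac{w\epsilon_k}p+f_K\Big(\frac{\epsilon_k}p\Big)\le c+\frac{(b+w)\epsilon_k}p.
$$

When we insert this into Lemma 3.3, the unknown weight $p$ cancels:

$$
\Phi^{(k)}-\Phi^{(k-1)}\le\mu_k+(b+w)\epsilon_k+6sL^2.
$$

Sum over $k$, and apply Lemma 3.1 with $C=nh-nc+\frac1s\log\lambda$. We obtain

$$
\begin{aligned}
H^\delta_{\min}(A_1^n|B_1^nE)_{\rho_{|\Omega}}\ge{}&nh-nf_K\Big(\frac\epsilon\lambda\Big)-\frac{n(\mu+w\epsilon)}\lambda-\log\frac1{p_\Omega(1-\delta^2)}\\
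&-\frac{6nsL^2}\lambda-\frac{2\log e}s\ln\frac e\lambda.
\end{aligned}
$$

Finally, take $s=\frac1{2L}\sqrt{\lambda\ln(e/\lambda)/n}$. This is allowed because $\lambda\ln(e/\lambda)\le1$. The last two penalties then sum to $(3+4\log e)L\sqrt{(n/\lambda)\ln(e/\lambda)}$, and $3+4\log e<9$. ∎

## 5 Approximate entropy accumulation for sequential processes

The factors $1/\delta^2$ in Theorem 4.1 arise because the errors of all rounds can be concentrated on one rare event. A diamond-norm hypothesis prevents this, and the loss per round becomes independent of $\delta$.

**Theorem 5.1.** *Let $\mathcal M_k:R_{k-1}\to A_kB_kR_k$ be channels, let $\rho^{(k)}=\mathcal M_k\circ\dots\circ\mathcal M_1(\rho^{(0)}_{R_0E})$, and let $\rho=\operatorname{tr}_{R_n}\rho^{(n)}$. Let $\epsilon\in[0,1]$. Suppose that for each $k$ there is a channel $\mathcal M'_k:R_{k-1}\to A_kB_k$ such that:*

1. *$\frac12\|\operatorname{tr}_{R_k}\circ\mathcal M_k-\mathcal M'_k\|_\diamond\le\epsilon$;*
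2. *the state $\mathcal M'_k(\rho^{(k-1)})$ satisfies $A_1^{k-1}\leftrightarrow B_1^{k-1}E\leftrightarrow B_k$.*

*Let $h_k$ and $\ell$ be as in Eqs. 1 and 3. Put $D=|A|^2|B|^2$ and $V=\log^2(1+2|A|)+\epsilon\log^2(2D)$. Then for $1<\alpha\le1+1/\log(2D)$,*

$$
\tilde H^\uparrow_\alpha(A_1^n|B_1^nE)_\rho\ge\sum_{k=1}^nh_k-n\ell(\epsilon)-n(\alpha-1)V. \tag{14}
$$

*Consequently, for $\delta\in(0,1)$ and $n\ge\log^2(2D)\log(2/\delta^2)/V$,*

$$
H^\delta_{\min}(A_1^n|B_1^nE)_\rho\ge\sum_{k=1}^nh_k-n\ell(\epsilon)-2\sqrt{nV\log(2/\delta^2)}. \tag{15}
$$

The hypotheses of [MD23, Theorem 5.1] imply ours: one traces out $R_k$ from the ideal channels. For a numerical example, with $|A|=|B|=2$ and $\epsilon=10^{-3}$, the loss $\ell(\epsilon)$ is below $0.016$ bits.

### 5.1 Proof of Theorem 5.1

We use two results for $\alpha>1$ from [MD23, Appendices C and D]. The first is a variant of the chain rule in [DFR20]. If $\mathcal N:R\to A'B'$ is a channel and $\sigma=\mathcal N(\sigma^{(0)}_{ABR})$ satisfies $A\leftrightarrow B\leftrightarrow B'$, then

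$$
\tilde H^\uparrow_\alpha(AA'|BB')_\sigma\ge\tilde H^\uparrow_\alpha(A|B)_\sigma+\inf_\omega\tilde H^\downarrow_\alpha(A'|B'\tilde R)_{\mathcal N(\omega)}. \tag{16}
$$

The second combines the dimension bounds there with data processing. For every state,

$$
-\log(|A'||B'|^2)\le\tilde H^\uparrow_\alpha(AA'|BB')-\tilde H^\uparrow_\alpha(A|B)\le\log|A'|. \tag{17}
$$

We also need three properties of $Q_\alpha$. It is homogeneous of degree $\alpha$. It is convex, being a partial infimum of a jointly convex function [FL13]. It is superadditive, because $\operatorname{tr}(X+Y)^\alpha\ge\operatorname{tr}X^\alpha+\operatorname{tr}Y^\alpha$ for $X,Y\ge0$.

*Proof of Theorem 5.1.* By continuity of the bound in Eq. 14, we may assume $\epsilon>0$. Fix $k$, and put $\mathcal N=\operatorname{tr}_{R_k}\circ\mathcal M_k$. Let $J$ denote the unnormalised Choi operator. The semidefinite program for the diamond distance [Wat09] provides $Z\ge0$ with

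$$
Z\ge J(\mathcal N-\mathcal M'_k),\qquad\operatorname{tr}_{A_kB_k}Z\le\epsilon\mathbb 1.
$$

By adding a positive operator to $Z$, we can make the last inequality an equality. Then $Z=\epsilon J(\mathcal L)$ for a channel $\mathcal L$, and $\mathcal L':=(\mathcal M'_k+\epsilon\mathcal L-\mathcal N)/\epsilon$ is also a channel.

Let $\rho_k,\sigma,\xi,\xi'$ be the outputs of $\mathcal N,\mathcal M'_k,\mathcal L,\mathcal L'$, respectively, on $\rho^{(k-1)}$. All four have the same marginal on $A_1^{k-1}B_1^{k-1}E$, and

$$
\rho_k+\epsilon\xi'=\sigma+\epsilon\xi.
$$

As in [AF04, Win16], we estimate this operator through both decompositions. Write $\beta=\alpha-1$, and take $Q_\alpha$ with respect to the partition $A_1^k|B_1^kE$. The three properties above give

$$
Q_\alpha(\rho_k)+\epsilon^\alpha Q_\alpha(\xi')\le Q_\alpha(\sigma+\epsilon\xi)\le(1+\epsilon)^\beta\big(Q_\alpha(\sigma)+\epsilon Q_\alpha(\xi)\big). \tag{18}
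$$

Define

$$
H_k=\tilde H^\uparrow_\alpha(A_1^k|B_1^kE)_\rho,\qquad q=2^{-\beta H_{k-1}},\qquad h_{k,\alpha}=\inf_\omega\tilde H^\downarrow_\alpha(A_k|B_k\tilde R)_{\mathcal M'_k(\omega)}.
$$

Because the marginals agree, Eqs. 16 and 17 imply

$$
Q_\alpha(\sigma)\le2^{-\beta h_{k,\alpha}}q,\qquad Q_\alpha(\xi)\le(|A||B|^2)^\beta q,\qquad Q_\alpha(\xi')\ge|A|^{-\beta}q.
$$

Let $u=2^{h_{k,\alpha}}|A||B|^2$, which lies in $[1,D]$. Substituting into Eq. 18 gives

$$
2^{\beta(H_{k-1}+h_{k,\alpha}-H_k)}\le(1+\epsilon)^\beta+\epsilon\big((1+\epsilon)u\big)^\beta-\epsilon\Big(\frac{\epsilon u}D\Big)^\beta.
$$

For the first two terms we use $e^x\le1+x+x^2$ on $[0,1]$, which applies because $\beta\ln(2D)\le\ln2$. For the last term we use $e^x\ge1+x$. The terms linear in $\ln u$ cancel, and the right-hand side is at most

$$
1+\beta\big[(1+\epsilon)\ln(1+\epsilon)-\epsilon\ln\epsilon+\epsilon\ln D\big]+\beta^2\epsilon\big(1+\ln^2(2D)\big).
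$$

The square bracket equals $\ell(\epsilon)\ln2$. Since $\log(2D)\ge3$, we also have $1+\ln^2(2D)\le\ln2\cdot\log^2(2D)$. Taking logarithms and using $\ln(1+x)\le x$, we find

$$
H_k\ge H_{k-1}+h_{k,\alpha}-\ell(\epsilon)-\beta\epsilon\log^2(2D).
$$

By Eq. 5, $h_{k,\alpha}\ge h_k-\beta\log^2(1+2|A|)$. Summing over $k$, with $H_0=0$, proves Eq. 14. Eq. 15 follows from Eq. 6 with $\beta=\sqrt{\log(2/\delta^2)/(nV)}$. ∎

### 5.2 Testing

Since Eq. 14 bounds a Rényi entropy, testing can be added by the method of [DFR20].

**Corollary 5.2.** *In Theorem 5.1, suppose that $\mathcal M_k$ and $\mathcal M'_k$ end with the same projective measurements on $A_k$ and on $B_k$, whose outcomes determine $X_k$. Let $\varphi$ be an affine min-tradeoff function for the $\mathcal M'_k$. Let $\Omega$ be an event on $X_1^n$, of probability $p_\Omega>0$, on which $\varphi(\operatorname{freq}(x_1^n))\ge h$. Define $\bar\ell,\bar D,\bar V$ by replacing $|A|$ with $|A|\lceil2^{\max\varphi-\min\varphi}\rceil$. Then for $\delta\in(0,1)$ and $1<\alpha\le1+1/\log(2\bar D)$,*

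$$
H^\delta_{\min}(A_1^n|B_1^nE)_{\rho_{|\Omega}}\ge nh-n\bar\ell(\epsilon)-n(\alpha-1)\bar V-\frac{\log(2/\delta^2)+\alpha\log(1/p_\Omega)}{\alpha-1}.
$$

*Proof.* Append to both channels a classical register $G_k$ of dimension $\lceil2^{\max\varphi-\min\varphi}\rceil$, sampled with entropy $\max\varphi-\varphi(\mathbf 1_x)$ when $X_k=x$. Call the resulting state $\bar\rho$. The standard reduction in [DFR20] and [MD23, Section 5.4], which uses only the way $X_k$ and $G_k$ are generated, states that

$$
\tilde H^\uparrow_\alpha(A_1^n|B_1^nE)_{\rho_{|\Omega}}\ge\tilde H^\uparrow_\alpha(A_1^nG_1^n|B_1^nE)_{\bar\rho}-n(\max\varphi-h)-\frac\alpha{\alpha-1}\log\frac1{p_\Omega}.
$$

The extended channels, with secret outputs $A_kG_k$, satisfy condition 1 by data processing. They satisfy condition 2 because $G_1^{k-1}$ can be generated from $A_1^{k-1}B_1^{k-1}$ without disturbing the state. Every output $\nu$ of the extended ideal channel has

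$$
H(A_kG_k|B_k\tilde R)_\nu=H(A_k|B_k\tilde R)_\nu+\max\varphi-\varphi(\nu_{X_k})\ge\max\varphi.
$$

Now apply Eq. 14 to $\bar\rho$, and Eq. 6 to $\rho_{|\Omega}$. ∎

### 5.3 Limitations and further improvements

We have not determined the best coefficient of the linear term in $\ell(\epsilon)$. In Theorem 4.1, when both $\epsilon$ and $\mu$ are positive, our upper and lower bounds on the loss differ by the product of the two loss terms divided by $2\log|A|$.

The rate in Theorem 4.1 does not involve $|B|$, but its $\sqrt n$ term grows with $\log|B|$. It would be useful to remove this dependence. We make no optimality claim for the finite-size terms or for the bounds with testing.

## Appendix A. The loss in Theorem 4.1 cannot be improved much

Our examples rely on the following upper bound.

**Lemma A.1.** *Suppose that $0\le M_{AB}\le\mathbb 1$, $\operatorname{tr}_AM\le m\mathbb 1_B$ and $\operatorname{tr}M\rho\ge\lambda>\delta^2$. Then*

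$$
H^\delta_{\min}(A|B)_\rho\le\log m-2\log\big(\sqrt{1-\delta^2}-\sqrt{1-\lambda}\big).
$$

*Proof.* Let $\tilde\rho\le2^{-r}\mathbb 1\otimes\omega_B$ be feasible in the definition of $H^\delta_{\min}$. Monotonicity of the fidelity under the measurement $\{M,\mathbb 1-M\}$ gives $\sqrt{1-\delta^2}\le\sqrt{\operatorname{tr}M\tilde\rho}+\sqrt{1-\lambda}$. The claim follows from $\operatorname{tr}M\tilde\rho\le2^{-r}m$. ∎

Let $d=|A|$, and let $\Psi$ be the maximally entangled state of two $d$-dimensional registers. Suppose that a channel $\mathcal R$ on the side information produces a state with $A_1^n$ whose overlap with $\Psi^{\otimes n}$ is at least a fixed $\lambda>\delta^2$. Taking $M=\mathcal R^\dagger(\Psi^{\otimes n})$ and $m=d^{-n}$ gives

$$
H^\delta_{\min}(A_1^n|B_1^nE)_\rho\le-n\log d+O(1). \tag{19}
$$

For $0\le x\le1-d^{-2}$, let $\mathcal W_x$ be the channel that applies a uniformly random non-identity Weyl operator with probability $x$, and otherwise does nothing. This is the extremal channel used in [BCKLZ26]. The state $\Psi_x:=\mathcal W_x(\Psi)$ has trace distance $x$ from $\Psi$, and

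$$
\inf_\omega H(A|\tilde R)_{\mathcal W_x(\omega)}=f_{d^2}(x)-\log d. \tag{20}
$$

To see this, it suffices to consider pure inputs. For these, the entropy equals $-H(A|Z)$, where $Z$ is the environment of the channel. This is convex in the input marginal and invariant under Weyl conjugation. It is therefore minimised by the input $\Psi$, which gives the stated value.

**Proposition A.2.** *Fix $|A|=|B|=d\ge2$, $\delta\in(0,1)$ and $\epsilon,\mu\ge0$. Put $u=f_{d^2}(\epsilon/\delta^2)$ and $v=\mu/\delta^2$, and suppose that $v\le2\log d$. For every $\eta>0$ and all large $n$, there is an instance of Theorem 4.1 with*

$$
H^\delta_{\min}(A_1^n|B_1^nE)_\rho\le\sum_{k=1}^nh_k-n\Big(u+v-\frac{uv}{2\log d}-\eta\Big).
$$

*If $\mu=0$, the $B_k$ can be taken trivial, and there is also a classical instance with $u=f_d(\epsilon/\delta^2)$.*

*Proof.* Fix $\lambda\in(\delta^2,1)$, and set

$$
x=\min\{\epsilon/\lambda,\,1-d^{-2}\},\qquad t=\frac\mu{2\lambda\log d}<1,\qquad j=\lfloor tn\rfloor.
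$$

Let $E=FE_{j+1}\cdots E_n$, where $F$ is a bit equal to $1$ with probability $\lambda$. Given $F$, the state is a product of the following parts.

- For $k\le j$, the pair $A_kB_{k+1}$ is in the state $\Psi$ if $F=1$, and is maximally mixed if $F=0$.
- For $k>j$, the pair $A_kE_k$ is in the state $\Psi$ if $F=1$, and in $\Psi_x$ if $F=0$.
- The remaining registers $B_k$ are maximally mixed.

The conditional mutual information is $2\lambda\log d$ in rounds $2,\dots,j+1$ and zero in all other rounds. Its average is at most $\mu$.

Let $\mathcal M'_k$ take a copy of $A_kB_k$ as input and act as the identity on $B_k$. For $k\le j$, it replaces $A_k$ by the maximally mixed state. Then $h_k=\log d$, and $\rho_{A_1^kB_1^kE}$ is itself an output.

For $k>j$, it applies $\mathcal W_x$ to $A_k$, so $h_k=f_{d^2}(x)-\log d$ by Eq. 20. As input we use $\rho_{A_1^kB_1^kE}$ with $A_kE_k$ reset to $\Psi$. The output has trace distance $\lambda x\le\epsilon$ from $\rho_{A_1^kB_1^kE}$. Thus Eq. 13 holds.

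When $F=1$, all of $A_1^n$ is maximally entangled with the side information. By Eq. 19,

$$
\sum_kh_k-H^\delta_{\min}(A_1^n|B_1^nE)_\rho\ge n\big(2t\log d+(1-t)f_{d^2}(x)\big)-O(1).
$$

Taking $\lambda$ close to $\delta^2$ gives the bound. If $\mu=0$, then $j=0$ and the $B_k$ play no role.

For the classical instance, let $E=F$ and $x=\min\{\epsilon/\lambda,1-1/d\}$. Let $\mathcal M'_k$ sample from $(1-x,\frac x{d-1},\dots,\frac x{d-1})$, so that $h_k=f_d(x)$. If $F=0$, sample the $A_k$ independently from this distribution. If $F=1$, set them all to its first symbol. Each approximation error is $\lambda x\le\epsilon$. Lemma A.1, with $M$ the projector onto the constant string, gives $H^\delta_{\min}\le O(1)$. Again take $\lambda$ close to $\delta^2$. ∎

## Appendix B. The loss in Theorem 5.1 cannot be improved much

**Proposition B.1.** *Fix $|A|=d\ge2$, $|B|=b+1\ge2$, $0<\epsilon\le1-d^{-2}$ and $\delta\in(0,1)$. For every $\eta>0$ and all large $n$, there is a process satisfying the hypotheses of [MD23, Theorem 5.1], and hence those of Theorem 5.1, with*

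$$
H^\delta_{\min}(A_1^n|B_1^nE)_\rho\le\sum_{k=1}^nh_k-n\left(\frac{f_{d^2}(\epsilon)+2\epsilon\log b}{1+\epsilon\log b/\log d}-\eta\right).
$$

*Proof.* Split $B_k$ into a blank state $|{\perp}\rangle$ and a $b$-dimensional subspace. If $b=1$, put $t=0$. Otherwise, fix $t>0$ with $t\log d<(1-t)\epsilon\log b$. Let $j=\lfloor tn\rfloor$.

In rounds $k\le j$, the real and ideal channels coincide. They prepare $\Psi$, output one half as $A_k$, store the other half, and leave $B_k$ blank. Thus $h_k=\log d$. If $j>0$, the stored halves are then encoded isometrically into $\lceil j\log d/\log b\rceil$ memory cells of dimension $b$.

For each $k>j$, the initial memory contains a $d$-dimensional register $C_k$ that is maximally entangled with a part of $E$. With probability $1-\epsilon$, both channels output $C_k$ as $A_k$ and leave $B_k$ blank. With probability $\epsilon$, they act as follows.

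- The real channel outputs $C_k$ as $A_k$ and sends the next memory cell in $B_k$. It sends a dummy cell if none remain.
- The ideal channel outputs $C_k$ after a uniformly random non-identity Weyl operator, and leaves $B_k$ blank.

The channels satisfy $\frac12\|\mathcal M_k-\mathcal M'_k\|_\diamond\le\epsilon$, including their memory outputs. The ideal $B_k$ is always blank, so the Markov condition holds for every input. By Eq. 20, $h_k=f_{d^2}(\epsilon)-\log d$ for $k>j$.

By the law of large numbers and the choice of $t$, the real process sends all cells with probability tending to one. The adversary can locate the non-blank registers and undo the encoding. She then holds a system maximally entangled with $A_1^n$. By Eq. 19,

$$
\sum_kh_k-H^\delta_{\min}(A_1^n|B_1^nE)_\rho\ge n\big(2t\log d+(1-t)f_{d^2}(\epsilon)\big)-O(1).
$$

Letting $t$ approach $\epsilon\log b/(\log d+\epsilon\log b)$ proves the claim. ∎

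For fixed dimensions and $\epsilon\to0$, the difference between $\ell(\epsilon)$ and the loss in Proposition B.1 is

$$
\epsilon\log\frac{|A|^2|B|^2}{(|A|^2-1)(|B|-1)^2}+O\Big(\epsilon^2\log\frac1\epsilon\Big).
$$

The coefficient of $\epsilon$ is at most $\log(16/3)$, and it tends to zero as both dimensions grow. If $|B|=1$, the same construction with $j=0$ and no cells gives the loss $f_{d^2}(\epsilon)$, which is also $\ell(\epsilon)-O(\epsilon)$.
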